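# The Limits of Explicit Solutions in Optimal Consumption, Investment and Insurance Problems with Regime Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an investor with constant relative risk aversion $R$ who chooses consumption, investment and insurance over an infinite horizon. The economy has $S\ge2$ regimes with positive switching rates, and losses are proportional to wealth. The optimal consumption to wealth ratios are known to solve a nonlinear system, and we determine all pairs $(S,R)$ for which this system can be solved explicitly. It is solvable by radicals if $R=1$, if $S=2$ and $R\in\{\frac14,\frac13,\frac12,\frac23,\frac34,\frac32,2\}$, or if $S=3$ and $R=\frac12$. In every other case, for all positive switching rates and almost all interest rates, the optimal policy cannot be obtained from the discount rate by arithmetic operations, radicals, exponentials, logarithms and integrals. For rational $R$, we find the exact algebraic degree of the system and its Galois group. For irrational $R$, the only exceptional economies are those in which the optimal ratio is the same in all regimes.

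## 1. Introduction

Merton (1969) showed that an investor with power utility in a market with constant coefficients should consume a fixed proportion of wealth, and he gave a formula for that proportion. Moore and Young (2006) added an insurable loss, which brought the deductible contracts of Arrow (1963) into this framework.

Sotomayor and Cadenillas (2009) let the market coefficients follow a finite Markov chain. Zou and Cadenillas (2014) let both the financial market and the insurance market depend on such a chain. They gave formulas for optimal investment and insurance, and expressed optimal consumption through the positive solution of $S$ equations. These equations are linear for logarithmic utility, and they reduce to a quadratic for square-root utility with two regimes. For other powers, their economic analysis solves the equations numerically.

More recently, Gutekunst, Herdegen and Hobson (2026) found the exact condition under which the equations have a positive solution, together with an efficient numerical method. They note that closed forms in stochastic factor models are generally known only for logarithmic utility or complete markets. To our knowledge, it has not been decided whether the missing regime switching formulas exist.

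In this paper, we decide this for every $S$ and every real $R>0$. The square-root solution of Zou and Cadenillas extends to exactly seven further pairs $(S,R)$ with $R\neq1$. For all other such pairs, there is no formula in elementary functions and integrals, except on a null set of interest rates. This holds for every generator with positive switching rates, including symmetric generators, and whether or not the utility is weighted by the regime.

For rational $R$, we follow the monodromy method of Harris (1979). The closest general result is due to Esterov (2019), who showed that reduced irreducible sparse polynomial systems have symmetric Galois group when all their coefficients are independent variables. That theorem gives no conclusion for a prescribed generator. We fix the $S(S-1)$ switching rates arbitrarily and vary only $S$ coefficients. When $R=\frac12$ and the coefficient matrix is symmetric, our system has the form of the matrix scaling equations of Nathanson (2019). For those equations, Ekhad and Zeilberger (2019) found a quartic in dimension three and stated the degree $2^{S-1}$.

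For irrational $R$, we use the differential algebra of Rosenlicht (1969, 1976) and Ax (1971). Bronstein et al. (2008) applied Rosenlicht's approach to the Lambert function. We combine it with the positivity of consumption, which removes the need for any genericity assumption.

Section 2 describes the model, and Section 3 gives a verification theorem. Section 4 contains the classification and its proof. Section 5 gives an economic analysis with a numerical example, and Section 6 concludes.

## 2. The Model

The regime $\epsilon$ is a Markov chain on $\{1,\dots,S\}$, $S\ge2$, with generator $Q=(q_{ij})$, where $q_{ij}>0$ for $i\ne j$. In regime $i$, the interest rate is $r_i$, and the stock has expected return $\mu_i$ and volatility $\sigma_i>0$. The stock is driven by a Brownian motion $W$.

In regime $i$, claims arrive at rate $\lambda_i\ge0$. Each claim destroys a random fraction $\ell\in[0,1)$ of wealth, and $E_i$ denotes expectation under the law of $\ell$ in that regime. Given $\epsilon$, the claims form a Poisson random measure $N$, and $W$ is independent of $(\epsilon,N)$. Insurance is priced by the expected value principle with loading $\theta_i>0$.

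A control $u=(\pi,k,g)$ consists of the proportion $\pi$ of wealth in the stock, the consumption to wealth ratio $k\ge0$, and the retained loss $g(\ell)\in[0,\ell]$. It is admissible if it is predictable and $\pi^2+k$ is locally integrable almost surely. Wealth starts at $x>0$ and satisfies
$$\frac{dX_t}{X_{t-}}=\Big(r+(\mu-r)\pi_t-k_t-\lambda(1+\theta)E_{\epsilon(t)}[\ell-g_t(\ell)]\Big)dt+\sigma\pi_t\,dW_t-\int g_t(\ell)\,N(dt,d\ell),$$
with coefficients evaluated in the current regime.

For weights $\beta_i>0$, the utility is $U(y,i)=\beta_iy^{1-R}/(1-R)$ if $R\ne1$, and $U(y,i)=\beta_i\ln y$ if $R=1$. With $\alpha=1-R$, this covers the four utilities of Zou and Cadenillas (2014).

**Problem 2.1.** Find an admissible control that attains
$$V(x,i):=\sup_u E_{x,i}\Big[\int_0^\infty e^{-\delta t}U(k_tX_t,\epsilon(t))\,dt\Big].$$

The choice $\lambda_i=0$ gives the problem without insurance, so all our results apply to that problem as well.

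## 3. Verification Theorem

Define
$$\gamma_i:=\frac{(\mu_i-r_i)^2}{2\sigma_i^2},\qquad \nu_i:=1-(1+\theta_i)^{-1/R},$$
$$\Lambda_i:=E_i\big[(1-\ell\wedge\nu_i)^{1-R}\big]-(1-R)(1+\theta_i)E_i\big[(\ell-\nu_i)^+\big],$$
$$\rho_i:=\delta-(1-R)\Big(r_i+\frac{\gamma_i}{R}\Big)+\lambda_i(1-\Lambda_i),\qquad m_i:=\frac{\rho_i-q_{ii}}{R},\qquad c_{ij}:=\frac{q_{ij}\beta_j}{R\beta_i}\quad(i\ne j).$$
The system that we study is
$$m_i=\kappa_i+\sum_{j\ne i}c_{ij}\Big(\frac{\kappa_i}{\kappa_j}\Big)^{R},\qquad i=1,\dots,S.\tag{1}$$

Let $M$ have diagonal entries $m_i$ and off-diagonal entries $-c_{ij}$. With $f_i=\kappa_i^{-R}$, system (1) reads $Mf=f^{1-1/R}$. It has a positive solution if and only if $M$ is a nonsingular M-matrix, and that solution is unique (Gutekunst et al., 2026, Theorem 3.5 and Proposition 3.6). Let $\delta_0\ge0$ be the least number such that this condition holds for all $\delta>\delta_0$. The Jacobian of (1) with respect to $\ln\kappa$ is strictly diagonally dominant, so $\kappa$ is real analytic in $m$.

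The next theorem is in substance due to Zou and Cadenillas (2014). We include a standard duality proof to cover all weights and all $R$.

**Theorem 3.1.** *Let $\delta>\delta_0$, let $\kappa$ be the positive solution of (1), and put $v_i:=\beta_i\kappa_i^{-R}$. The control $u^*$ given in regime $i$ by*
$$\pi_i^*=\frac{\mu_i-r_i}{R\sigma_i^2},\qquad k_i^*=\kappa_i,\qquad g_i^*(\ell)=\ell\wedge\nu_i$$
*is optimal. If $R\ne1$, then $V(x,i)=v_ix^{1-R}/(1-R)$.*

**Proof.** Let $X^*$ be the wealth under $u^*$, and put
$$H_t:=e^{-\delta t}v_{\epsilon(t)}(X_t^*)^{-R}=e^{-\delta t}U'(k_t^*X_t^*,\epsilon(t)).$$
For admissible $u$, Itô's formula shows that the relative drift of $HX$ in regime $i$ is
$$B_i-k+(\mu_i-r_i-R\sigma_i^2\pi_i^*)\pi+\lambda_iE_i\big[\big(1+\theta_i-(1-g_i^*)^{-R}\big)g\big],$$
where $B_i$ does not depend on $u$. The coefficient of $\pi$ is zero. The factor multiplying $g$ is nonnegative and vanishes where $g_i^*<\ell$, so $g_i^*$ maximizes the last term.

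For $u=u^*$, the relative drift equals $-\rho_i+(Qv)_i/v_i-(1-R)\kappa_i$, which is $-\kappa_i$ by (1). For general $u$, it is therefore at most $-k$. Thus $HX+\int HkX\,dt$ is a nonnegative local supermartingale, and
$$E_{x,i}\int_0^\infty H_tk_tX_t\,dt\le v_ix^{1-R}.$$
Under $u^*$, all relative coefficients and jump intensities are bounded. The process is then a martingale, and $E[H_tX_t^*]\to0$ because $\min_i\kappa_i>0$. Hence equality holds for $u^*$.

This equality gives the stated value of $u^*$ when $R\ne1$. When $R=1$, the value of $u^*$ is finite because $E|\ln X_t^*|=O(1+t)$. Optimality follows by integrating the concavity inequality
$$e^{-\delta t}\big(U(kX,\epsilon)-U(k^*X^*,\epsilon)\big)\le H\,(kX-k^*X^*).\qquad\square$$

## 4. Existence and Nonexistence of Explicit Solutions

By Theorem 3.1, the only quantity still to be found is $\kappa$. We regard it as a function of $\delta$, with all other parameters fixed.

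**Definition 4.1.** A real analytic function on $(\delta_0,\infty)$ is *explicit* if, on some complex disc centered in that interval, it belongs to the last field in a tower of fields of meromorphic functions
$$\mathbb C(\delta)=K_0\subset K_1\subset\dots\subset K_n,\qquad K_{j+1}=K_j(t),$$
where at each step $t'\in K_j$ or $t'/t\in K_j$. It is *explicit in the wide sense* if we also allow steps in which $t$ is algebraic over $K_j$, or $te^t\in K_j$.

Explicit functions are the classical functions representable by quadratures. They include all finite expressions in radicals, real powers, exponentials, logarithms, trigonometric functions and indefinite integrals. The constants may depend on the other parameters in any way. The wide sense adds roots of arbitrary polynomials and the Lambert function. Note that $v_i$ is explicit if and only if $\kappa_i$ is.

Let $\mathcal E$ consist of the following pairs $(S,R)$.

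| Number of regimes | Relative risk aversion |
|---|---|
| $S=2$ | $\frac14,\ \frac13,\ \frac12,\ \frac23,\ \frac34,\ 1,\ \frac32,\ 2$ |
| $S=3$ | $\frac12,\ 1$ |
| $S\ge4$ | $1$ |

**Theorem 4.1.** *Fix all parameters of Section 2 other than $\delta$ and the interest rates $r=(r_1,\dots,r_S)$.*

*(a) If $(S,R)\in\mathcal E$, then for every $r$, each $\kappa_i$ is given by radicals in the coefficients of (1).*

*(b) If $R$ is rational and $(S,R)\notin\mathcal E$, then for all $r$ outside a proper algebraic subset of $\mathbb R^S$, none of the functions $\kappa_i$ is explicit.*

*(c) If $R$ is irrational, then for every $r$, the functions $\kappa_1,\dots,\kappa_S$ are all explicit in the wide sense if and only if $m_i-\sum_{j\ne i}c_{ij}$ does not depend on $i$. In that case, every $\kappa_i$ equals this common value.*

Part (b) rests on the next result. For $R=a/b$ in lowest terms, define
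$$D=D(S,R):=\begin{cases}b^{S-1},&a\le b,\\[2pt] \dfrac{a^S-(a-b)^S}{b},&a>b.\end{cases}$$
For $a>b$, we have $D=\sum_{j=0}^{S-1}a^j(a-b)^{S-1-j}$. It follows that $D\le4$ exactly when $(S,R)\in\mathcal E$.

**Theorem 4.2.** *Let $R$ be rational, and fix any positive numbers $c_{ij}$. Over $K:=\mathbb C(m_1,\dots,m_S)$, each $\kappa_i$ is algebraic of degree $D$, and its Galois group is the symmetric group $\mathfrak S_D$.*

If $R=1$, then $\kappa_i=1/(M^{-1}\mathbf 1)_i$, and both theorems hold. Now let $R=a/b\ne1$. With $w_i=\kappa_i^{-1/b}$, system (1) becomes
$$m_i=w_i^{-b}+w_i^{-a}h_i(w),\qquad h_i(w):=\sum_{j\ne i}c_{ij}w_j^a.\tag{2}$$
We allow complex $m$. A *point* is a vector $w\in(\mathbb C^*)^S$ satisfying (2). The group $C_b$ of $b$-th roots of unity acts freely on points by scalar multiplication, and a *solution* is an orbit of this action. A solution is *simple* if its Jacobian is nonsingular. The word *generic* means outside a proper algebraic subset.

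**Lemma 4.1.** *For $S\ge1$ and generic $m$, system (2) has exactly $D$ solutions, all simple.*

**Proof.** Generic fibers of the map $w\mapsto m$ are simple. We may also assume that all principal minors of $M$ are nonzero.

If $a<b$, the equations are $w_i^{b-a}(m_iw_i^a-h_i)=1$. A nonzero common zero of the left sides would give a singular principal submatrix of $M$. Hence Bézout's theorem gives $b^S$ roots, and none has a zero coordinate.

If $a>b$, the equations are
$$m_iw_i^a-w_i^{a-b}=h_i(w).\tag{3}$$
Since $\det M\ne0$, there are $a^S$ roots in $\mathbb C^S$, counted with multiplicity. The origin has multiplicity $(a-b)^S$, because the terms of lowest degree are the $w_i^{a-b}$. Suppose that a root has a nonempty proper support $T$. Then $w_T$ solves the subsystem on $T$ and satisfies the nontrivial equation $h_i=0$ for each $i\notin T$. This confines $m_T$ to a proper algebraic set. So generically there are $a^S-(a-b)^S$ points.

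Dividing by $b$ gives the result in both cases. $\square$

Call $m$ *regular* if it has $D$ simple solutions. Regular values form a connected open set. Let $L$ be the field of $C_b$-invariant rational functions of $w$. Then (2) makes $L$ an extension of $K$ of degree $D$.

Let $G$ be the Galois group of the normal closure of $L/K$. It equals the group of permutations of the solutions obtained by continuation along loops of regular values (Harris, 1979), and it is transitive. We shall prove that $G=\mathfrak S_D$. We use Jordan's theorem that a primitive permutation group containing a transposition is symmetric.

In each rescaling below, the equations converge locally uniformly, with their derivatives, to a limit system. The implicit function theorem then continues the simple roots of the limit system, uniformly along any compact path of parameters.

### 4.1. $R=a/b>1$

**Proposition 4.1.** *If $a>b$, then $G=\mathfrak S_D$.*

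**Proof.** Put $d:=a-b$ and $D':=D(S-1,R)$. Then
$$D=aD'+d^{S-1},\qquad \gcd(aD',d)=1,\qquad aD'>D/2.\tag{4}$$
The last two statements follow from $D'\equiv a^{S-2}\pmod d$ and $D'\ge d^{S-2}$.

*Step 1: The solutions for large $m_S$.* Fix a generic $m'=(m_1,\dots,m_{S-1})$. The subsystem on the first $S-1$ regimes has $D'$ solutions $w'$, and $h_S(w')\ne0$ at each of them.

Put $m_S=s^{-a}$ and $w_S=s\omega$. As $s\to0$, system (3) tends to the subsystem together with $\omega^a=h_S(w')$. This gives a set $O$ of $aD'$ simple solutions.

Next put $m_S=\tau^{-d}$, $w_S^{-b}=m_S\omega$, and $w_j/w_S=\tau Z_j$ for $j<S$. Then (2) becomes
$$\omega=1+O(\tau^{a+d}),\qquad \omega Z_j^{-b}+c_{jS}Z_j^{-a}=\tau^am_j+O(\tau^a).\tag{5}$$
The limit is $\omega=1$, $Z_j^d=-c_{jS}$. This gives $d^{S-1}$ further simple solutions. By (4), we have found them all.

*Step 2: $G$ is primitive.* Choose finitely many loops of generic $m'$ that generate a transitive group on the solutions of the subsystem. Let $G_0\subset G$ be generated by these loops, with $m_S$ large, and by one large circle in $m_S$.

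The circle permutes the $a$ roots of $\omega^a=h_S(w')$ cyclically, so $G_0$ is transitive on $O$. On the solutions (5), the loops in $m'$ act trivially, while the circle multiplies all the limiting $Z_j$ by one primitive $d$-th root of unity. Hence the other orbits of $G_0$ have size $d$.

Let $B$ be a block of $G$ that meets $O$. If $B\subset O$, its $G_0$-translates partition $O$. Then $|B|$ divides both $aD'$ and $D$, so $|B|=1$ by (4).

Otherwise $B$ also meets an orbit of size $d$. The number of its $G_0$-translates then divides both $aD'$ and $d$, so it is one. Thus $B\supset O$ and $|B|>D/2$, which forces $|B|=D$.

*Step 3: $G$ contains a transposition.* Fix generic $x_1,\dots,x_{S-1}$, and put
$$m_j=s^{-bd}x_j^{-b}\quad(j<S),\qquad m_S=s^{-ab}y,\qquad y\ne0.$$
For a nonempty $T\subset\{1,\dots,S-1\}$, put $w_j=s^d\omega_j$ if $j\in T$, and $w_j=s^a\omega_j$ otherwise. Divide equation $j$ of (3) by $s^{d^2}$ in the first case and by $s^{ad}$ in the second. With $\eta_j:=\sum_{l\in T}c_{jl}\omega_l^a$ for $j\notin T$, the limit as $s\to0$ is
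$$\omega_j^b=x_j^b\ \ (j\in T),\qquad \omega_j^d=-\eta_j\ \ (j\notin T,\ j<S),\qquad y=\frac{\eta_S+\omega_S^d}{\omega_S^a}.\tag{6}$$

A *pattern* is a choice of $T$ and of $(\omega_j)_{j\in T}$, modulo $C_b$. Since $x$ is generic and $\gcd(a,b)=1$, all the $\eta_j$ are nonzero, and distinct patterns give distinct values of $\eta_S^b$.

The last function in (6) has $d$ simple critical points in $\mathbb C^*$, given by $\omega_S^d=-a\eta_S/b$. Its critical values $y=(d/a)\omega_S^{-b}$ are distinct because $\gcd(b,d)=1$. They satisfy
$$y^d=(d/a)^d(-a\eta_S/b)^{-b},$$
so different patterns have different critical values.

For noncritical $y$, the systems (6) supply
$$\frac ab\sum_{T\ne\emptyset}b^{|T|}d^{S-1-|T|}=aD'$$
simple solutions. The $d^{S-1}$ solutions (5) also persist, because $\tau^am_j=O(s^{b(a^2-d^2)/d})\to0$. They are single valued on any small disc of nonzero $y$.

Now let $y$ circle one critical value of a pattern with $T=\{1,\dots,S-1\}$. For this pattern, the middle equations of (6) are absent. Exactly two solutions are therefore exchanged. Jordan's theorem completes the proof. $\square$

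### 4.2. $R=a/b<1$

We first study the subsystem on regimes 1 and 2, which we call the *core*. With $z=w_2/w_1$, it is equivalent to
$$m_1=p(z):=m_2z^b+c_{12}z^a-c_{21}z^{b-a},\qquad w_2^{-b}=m_2-c_{21}z^{-a}.\tag{7}$$
If $m_1\ne0$ and $m_1m_2\ne c_{12}c_{21}$, every root $z$ gives an orbit of $b$ points. We call the core *balanced* if $R=\frac12$ and $c_{12}=c_{21}$.

**Lemma 4.2.** *Suppose that the core is not balanced.*

*(a) Its monodromy group on the $b$ solutions is $\mathfrak S_b$.*

*(b) There are nonzero $m_1^*,m_2$ with $m_1^*m_2\ne c_{12}c_{21}$ such that $p-m_1^*$ has one double root $z_*$ and $b-2$ simple roots. The root $z_*$ can be taken arbitrarily small.*

*(c) Consider a graph on the $b^2$ points over a regular value that is invariant under monodromy and under $C_b$. If some edge joins two different $C_b$-orbits, then the graph is connected.*

**Proof.** Let $Az^e$ be the lowest term of $p$, so that $e=\min(a,b-a)$ and $A\ne0$. Put $z=sZ$, $m_1=s^ey$ and $m_2=s^{e-b}$. As $s\to0$, the equation $m_1=p(z)$ tends to
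$$y=P(Z):=Z^b+AZ^e.$$
The nonzero critical points of $P$ satisfy $Z^{b-e}=-Ae/b$, and they are simple. Their critical values $A(1-e/b)Z^e$ are nonzero and distinct, since $\gcd(e,b-e)=1$. Thus every fiber of $P$ has at most one multiple point, and the monodromy group of $P$ contains a transposition.

(a) It suffices to show that this group is primitive. Otherwise $P=P_1\circ P_2$ for polynomials of degree at least two (Ritt, 1922). If $\xi$ is a critical point of $P_1$, every root of $P_2-\xi$ is a multiple point of one fiber of $P$. Hence $P_2-\xi$ is a multiple of $(Z-Z_0)^n$ with $n\ge2$. The point $Z_0$ has multiplicity at least four, so $Z_0=0$. Then $n$ divides both $b$ and $e$, which is impossible.

(b) Continue a nonzero critical point of $P$ to small $s$. Then $z_*=O(s)$ and $m_1^*\neq0$. If $R\ne\frac12$, then $|m_1^*m_2|$ is of order $s^{2e-b}\to\infty$. If $R=\frac12$, then $m_1^*m_2=-(c_{12}-c_{21})^2/4<0$.

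(c) We have
$$p(z)-\frac{c_{12}c_{21}}{m_2}=(m_2z^a-c_{21})\Big(z^{b-a}+\frac{c_{12}}{m_2}\Big),$$
and these $b$ roots are distinct for generic $m_2$. By (7), $w_2^{-b}$ has a simple zero at each root of the first factor and is nonzero at the others. So a small circle of $m_1$ around $c_{12}c_{21}/m_2$ acts as a $b$-cycle on each of $a$ orbits, and fixes every point of the other $b-a$ orbits.

By (a), any two orbits are joined by an edge. Apply the circle to an edge between a rotated orbit and a fixed one. This shows that the rotated orbit lies in one component. By $C_b$-invariance, every other point has a neighbor in that orbit. $\square$

**Proposition 4.2.** *If $a<b$, then $G=\mathfrak S_D$.*

**Proof.** For $S=2$, this is Lemma 4.2(a), or it follows from transitivity in the balanced case, where $D=2$. Let $S\ge3$.

Call two solutions *linked* if they are equal or their transposition belongs to $G$. This is an equivalence relation, and continuation preserves it. We must show that all solutions are linked.

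*Step 1: Reduction to one pair of regimes.* With $m_j=\xi_j^{-b}$ and $w_j=\xi_j\omega_j$, equation $j$ of (2) becomes
$$\omega_j^b=1+w_j^{b-a}h_j(w).\tag{8}$$
Use this substitution for $j\ge3$, and let $(m_1,m_2)$ be regular for the core. For small $\xi=(\xi_3,\dots,\xi_S)$ with nonzero entries, the $b^S$ points are labeled by pairs $(u,\zeta)$. Here $u$ is the nearby point of the core, and $\zeta\in C_b^{S-2}$ is the limit of $(\omega_3,\dots,\omega_S)$. We shall prove:

$(*)$ For each $\zeta$, the solutions represented by $(u,\zeta)$ are linked as $u$ varies.

By continuation, $(*)$ does not depend on the regular value $(m_1,m_2)$ or on the sufficiently small $\xi$.

To see that $(*)$ suffices, use (8) for all $j$, with $\xi_1,\dots,\xi_S$ small and positive. On this connected region, the points are labeled by $C_b^S$. Statement $(*)$ links any two labels that differ only in coordinates 1 and 2. The same argument applies to every pair of regimes, so all solutions are linked.

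*Step 2: Proof of $(*)$ when the core is not balanced.* Take $m_1^*,m_2,z_*$ from Lemma 4.2(b), with $z_*$ so small that $c_{1j}\ne c_{2j}z_*^{b-a}$ for all $j\ge3$. Let $w^*$ be a point of the core above $z_*$, and keep $m_2$ fixed.

Near $w^*$, solve equation 2 of (2) and the equations (8) for $w_2,\omega_3,\dots,\omega_S$, with each $\omega_j$ near 1. These are holomorphic functions of $(z,\xi)$. Equation 1 becomes
$$m_1=p(z)+w_1^{-a}\sum_{j\ge3}\big(c_{1j}-c_{2j}z^{b-a}\big)\xi_j^a\omega_j^a.$$
The right side has a unique critical point near $z_*$, and it is simple. Its critical value $\chi(\xi)$ is holomorphic. On the $j$-th coordinate axis,
$$\chi=m_1^*+(w_1^*)^{-a}\big(c_{1j}-c_{2j}z_*^{b-a}\big)\xi_j^a+O(\xi_j^{a+1}).\tag{9}$$

The branch with label $\zeta$ is obtained by replacing $\xi$ with $\zeta\xi=(\zeta_j\xi_j)_j$. By (9) and $\gcd(a,b)=1$, the functions $\chi(\zeta\xi)$ are pairwise distinct. Hence their values are distinct for a suitable small $\xi$.

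Over a small disc around $m_1^*$, the two solutions near $w^*$ with label $\zeta$ branch only at $\chi(\zeta\xi)$. The other $(b-2)b^{S-2}$ solutions come from simple roots of $p-m_1^*$ and do not branch. Take a base point on the boundary of the disc, and let $u,u'$ be the two core points near $w^*$ above it. A loop around $\chi(\zeta\xi)$ alone transposes $(u,\zeta)$ and $(u',\zeta)$.

Join two core points by an edge if their lifts are linked for every $\zeta$. This graph contains the edge $\{u,u'\}$ and is invariant under $C_b$. It is also invariant under the monodromy of the core, because each core loop lifts for small $\xi$ without changing $\zeta$. Lemma 4.2(c) gives $(*)$.

*Step 3: Proof of $(*)$ when the core is balanced.* The equations are now $m_iw_i^2-w_ih_i=1$. Write $c=c_{12}=c_{21}$, and put
$$m_1=s^4y,\quad m_2=1,\quad \xi_j=s^3x_j\ (j\ge3),\quad w_1=\frac1{st},\quad w_2=s\omega_2.$$
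Replace equation 1 by the difference of equations 1 and 2, divided by $s^2$. As $s\to0$, the system tends to one that is equivalent to
$$\omega_j=\zeta_j=\pm1\ \ (j\ge3),\qquad \omega_2=-\frac tc,\qquad y=\frac{t^4}{c^2}+\eta_\zeta t,$$
where $\eta_\zeta:=\sum_{j\ge3}c_{1j}\zeta_jx_j$. We normalize $\zeta_S=1$. For noncritical $y\ne0$, these quartics give all $4\cdot2^{S-3}=D$ solutions.

For generic $x$, the numbers $\eta_\zeta^4$ are nonzero and distinct. Each quartic has three simple critical points, whose critical values are the roots of $y^3=-27c^2\eta_\zeta^4/256$. Thus no critical value is shared. Loops around the three values for one $\zeta$ give transpositions in $G$, and together they act transitively on the four roots of that quartic. These four solutions are therefore linked.

Finally, take $x$ small and use $y=1$ as the base point. As $x\to0$ with $s$ fixed and small, the four solutions stay simple. They tend to the four points of the core over $(s^4,1)$, all with the same label $\zeta$. This proves $(*)$. $\square$

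### 4.3. Rational $R$: the classification

**Proof of Theorem 4.2.** Since $G=\mathfrak S_D$, there is no field strictly between $K$ and $L$. It remains to show that $\kappa_i\notin K$.

Take real $m$ with $m_j-\sum_{l\ne j}c_{jl}\ge1$ for all $j$. Applying (1) at the index of the smallest coordinate of $\kappa$ gives $\kappa_j\ge1$ for all $j$, and clearly $\kappa_j\le m_j$. Let $m_i\to\infty$ with the other coordinates fixed and generic. Then $h_i$ stays between two positive constants, and
$$m_i=\kappa_i+h_i\kappa_i^R.$$
If $R>1$, then $\kappa_i$ is of exact order $m_i^{1/R}$. If $R<1$, then $m_i-\kappa_i$ is of exact order $m_i^R$. A rational function can do neither. $\square$

**Proof of Theorem 4.1(b).** Here $D\ge5$. Let $K'=\mathbb C(m_2-m_1,\dots,m_S-m_1)$, so that $K=K'(m_1)$.

Divide (2) by $m_1$, and use the unknowns $\kappa_1/m_1$ and $w_j/w_1$. At $1/m_1=0$, there is a simple root at which all these unknowns equal one. Hensel's lemma therefore embeds $L$ in $K'((1/m_1))$. Hence $K'$ is algebraically closed in $L$.

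It follows that the Galois group of $\kappa_i$ over $\overline{K'}(m_1)$ is transitive. It is also normal in $\mathfrak S_D$, so it contains the alternating group.

Absolute irreducibility is preserved under generic specialization, by the Bertini–Noether theorem (Fried and Jarden, 2008). Apply this to a polynomial that generates the splitting field. It shows that the Galois group is unchanged when the differences $m_j-m_1$ are given values outside a proper algebraic set.

These differences do not depend on $\delta$, and $\mathbb C(m_1)=\mathbb C(\delta)$. Each $m_j$ is a nonconstant polynomial in $r_j$, so the excluded interest rates lie in a proper algebraic set. For all other $r$, the function $\kappa_i(\delta)$ has a nonsolvable Galois group. An algebraic function representable by quadratures has a solvable Galois group (Khovanskii, 2014), so $\kappa_i$ is not explicit. $\square$

**Proof of Theorem 4.1(a).** The case $R=1$ was settled above.

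If $S=2$, then $z=(\kappa_1/\kappa_2)^{1/b}$ satisfies
$$\begin{aligned}m_2z^b+c_{12}z^a-c_{21}z^{b-a}-m_1&=0&&\text{if }R<1,\\ c_{12}z^{2a-b}+m_2z^a-m_1z^{a-b}-c_{21}&=0&&\text{if }R>1,\end{aligned}\tag{10}$$
and
$$\kappa_1=m_1-c_{12}z^a,\qquad\kappa_2=m_2-c_{21}z^{-a}.$$
For $(2,R)\in\mathcal E$, equation (10) has degree at most four.

If $S=3$ and $R=\frac12$, put $z=(\kappa_1/\kappa_2)^{1/2}$ and $y=(\kappa_1/\kappa_3)^{1/2}$. Then (1) reads
$$\kappa_1=m_1-c_{12}z-c_{13}y=z(m_2z-c_{21}-c_{23}y)=y(m_3y-c_{31}-c_{32}z).$$
With $A:=m_1+(c_{21}-c_{12})z-m_2z^2$ and $B:=c_{13}-c_{23}z$, we obtain $By=A$ and
$$m_3y^2+(c_{13}-c_{31}-c_{32}z)y+c_{12}z-m_1=0.\tag{11}$$
Multiplying by $B^2$ gives
$$m_3A^2+(c_{13}-c_{31}-c_{32}z)AB+(c_{12}z-m_1)B^2=0.$$
This is a quartic in $z$. Its leading coefficient $m_2(m_2m_3-c_{23}c_{32})$ is positive, because $M$ has positive principal minors. We find $y$ from (11), and then $\kappa_1$, $\kappa_2=\kappa_1/z^2$ and $\kappa_3=\kappa_1/y^2$.

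In each case, the correct roots are the unique positive ones that give a positive solution of (1). $\square$

### 4.4. Irrational $R$

Put $z_i:=\kappa_1/\kappa_i$ and $y_i:=z_i^R$. Then
$$\frac{y_i'}{y_i}=R\,\frac{z_i'}{z_i},\qquad m_i=\kappa_i+\sum_{j\ne i}c_{ij}\frac{y_j}{y_i}.\tag{12}$$

**Lemma 4.3.** *Let $R$ be irrational, and let $F\supset\mathbb C$ be a differential field of meromorphic functions. Let $t$ be transcendental over $F$, and let $y,z$ be nonzero and algebraic over $F(t)$, with $y'/y=Rz'/z$.*

*(a) If $t'\in F$ or $te^t\in F$, then $y$ and $z$ are algebraic over $F$.*

*(b) If $t'/t\in F$, then each of $y,z$ is a rational power of $t$ multiplied by an element algebraic over $F$.*

**Proof.** The field $L_1=F(t,y,z)$ has transcendence degree one over $F$, so its space of differentials $\Omega_{L_1/F}$ has dimension one. Differentiation induces an additive operator $\mathcal D$ on this space, with
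$$\mathcal D(f\,dh)=f'\,dh+f\,d(h')$$
(Ax, 1971; Rosenlicht, 1976). In particular, $\mathcal D(df/f)=d(f'/f)$. Thus the form $\varphi:=dy/y-R\,dz/z$ satisfies $\mathcal D\varphi=0$.

Put $\psi=dt$, $\psi=dt+dt/t$ or $\psi=dt/t$, according as $t'$, $te^t$ or $t'/t$ lies in $F$. In the second case $t'+t'/t\in F$, so $\mathcal D\psi=0$ in all three cases. Write $\varphi=A\psi$ with $A\in L_1$. Then $A'=0$, so $A\in\mathbb C$.

In case (a), $\psi$ has a pole of order at least two at a pole of $t$, while $\varphi$ has only simple poles. Hence $A=0$. In every case, therefore, $\varphi=A\,dt/t$. Taking residues at a place $P$ of $L_1/F$ gives
$$\operatorname{ord}_Py-R\operatorname{ord}_Pz=A\operatorname{ord}_Pt.$$
At a zero of $t$, this shows that $A=p-Rq$ with $p,q$ rational. Since $R$ is irrational,
$$\operatorname{ord}_Py=p\operatorname{ord}_Pt,\qquad \operatorname{ord}_Pz=q\operatorname{ord}_Pt$$
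at every place, and $p=q=0$ when $A=0$. An element with no zeros or poles is algebraic over $F$. Apply this to $y^n/t^{np}$ and $z^n/t^{nq}$, where $n$ is a common denominator of $p$ and $q$. $\square$

**Proof of Theorem 4.1(c).** If $m_i-\sum_{j\ne i}c_{ij}$ does not depend on $i$, its common value is positive because $M^{-1}\ge0$. This value solves (1) and is affine in $\delta$.

Conversely, suppose that all the $\kappa_i$ are explicit in the wide sense. We may use one disc for all of them, since each tower can be continued analytically along a path arbitrarily close to the real interval. Combining the towers and adjoining the $y_i$ by means of (12), we obtain one tower that contains all the $\kappa_i$ and $y_i$.

*Step 1: If all the $\kappa_i,y_i$ are algebraic over $K_{j+1}=K_j(t)$, then they are algebraic over $K_j$.*

We may assume that $t$ is transcendental over $K_j$. Pass to a smaller disc, centered on the real axis, on which $t$ has no zeros or poles. Let $F$ be the field of meromorphic functions on this disc that are algebraic over $K_j$. By Lemma 4.3, there is a root $\tau$ of $t$ such that every $y_i$ and $z_i$ is a monomial in the Laurent polynomial ring $F[\tau,\tau^{-1}]$.

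By (12), $\kappa_1$ belongs to this ring. Also $(My)_i=\kappa_1y_i/z_i$, and $M$ is invertible over $K_0$. Since $y_1=1$,
$$1=\kappa_1\sum_i(M^{-1})_{1i}\,\frac{y_i}{z_i}.$$
Thus $\kappa_1$ is a unit of the ring, and hence a monomial. So is every $\kappa_i=\kappa_1/z_i$.

Each term on the right side of the second identity in (12) is now a monomial, while $m_i\in F$. The terms of any one nonzero degree in $\tau$ must therefore sum to zero. But every term is strictly positive for real $\delta$ in the disc. Hence no term has nonzero degree. It follows that all the $\kappa_i$ lie in $F$, and the identity with $i=1$ shows the same for all the $y_i$.

*Step 2: The ratios $z_i$ equal one.* By Step 1, all the $y_i$ and $z_i$ are algebraic over $\mathbb C(\delta)$. Lemma 4.3(a), with $F=\mathbb C$ and $t=\delta$, shows that they are constant. By (12), each $\kappa_i$ then equals $\delta/R$ plus a constant. Two such functions have a constant ratio only if they are equal. Thus $z_i=y_i=1$, and $\kappa_i=m_i-\sum_{j\ne i}c_{ij}$ does not depend on $i$. $\square$

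## 5. Economic Analysis

### 5.1. Impact of risk aversion and the number of regimes

The next table gives the degree $D$ for several investors. Bold entries are the cases solvable by radicals.

| | $R=\frac12$ | $R=1$ | $R=\frac32$ | $R=2$ | $R=3$ |
|---|---|---|---|---|---|
| $S=2$ | **2** | **1** | **4** | **3** | 5 |
| $S=3$ | **4** | **1** | 13 | 7 | 19 |
| $S=4$ | 8 | **1** | 40 | 15 | 65 |

For every rational $R\ne1$, the degree grows exponentially with the number of regimes.

Zou and Cadenillas (2014) tabulate the advantage of buying insurance for two regimes and $\alpha=-0.01,-0.5,-1,-2$. The corresponding degrees are $102$, $4$, $3$ and $5$. Equation (10) gives closed forms for the two middle cases, with and without insurance. In the other two cases, the value function has no general explicit formula.

When the weights $\beta_i$ are equal, $m_i-\sum_{j\ne i}c_{ij}=\rho_i/R$. If positive, this is the optimal ratio in an economy frozen in regime $i$. So for irrational $R$ and equal weights, a formula exists only when regime switching has no effect on the consumption to wealth ratio.

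### 5.2. An economy with no solution by radicals

Theorem 4.1 concerns formulas in $\delta$. The obstruction can also occur at a single set of rational parameter values.

**Example 5.1.** Let $S=2$, $R=3$, $\beta_1=\beta_2=1$ and $\delta=q_{12}=q_{21}=0.1$. Take
$$(r_1,\mu_1,\sigma_1)=(0.0421,\,0.1021,\,0.2),\qquad(r_2,\mu_2,\sigma_2)=(0.0047,\,0.0347,\,0.25).$$
In both regimes, let $\lambda_i=0.01$, $\theta_i=0.331$ and $\ell=6/11$.

Then $\nu_i=1/11$, so the investor buys insurance. We find $\Lambda_i=2.42$, $\rho_1=0.2$ and $\rho_2=0.1$. By (10), $z=\kappa_1/\kappa_2$ satisfies
$$z^5+2z^3-3z^2-1=0,$$
and
$$\kappa_1=\frac{3-z^3}{30}\approx0.0505,\qquad\kappa_2=\frac{2-z^{-3}}{30}\approx0.0442.$$

Modulo 2, the quintic is the irreducible polynomial $z^5+z^2+1$. Modulo 3, its irreducible factors are $z^2+z-1$ and $z^3-z^2+z+1$. By Dedekind's theorem, its Galois group over $\mathbb Q$ contains a 5-cycle and an element whose cube is a transposition. The group is therefore $\mathfrak S_5$. Since $z$ can be recovered from either $\kappa_i$ by a cube root, neither ratio is expressible by radicals over $\mathbb Q$.

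## 6. Conclusions

We have determined how far explicit solutions extend in the regime switching problem with power utility, proportional losses and positive switching rates. A general formula for optimal consumption exists for eight values of risk aversion with two regimes, for two values with three regimes, and only for logarithmic utility with four or more regimes. For every other pair $(S,R)$, no choice of generator or utility weights gives a formula on more than a null set of interest rates.

For irrational risk aversion, we have identified the exceptional economies completely. For rational risk aversion, we have shown that they lie in a proper algebraic set, but we have not listed them. Our results do not exclude representations by infinite series or by special functions outside Definition 4.1.

## References

Arrow, K.J., 1963. Uncertainty and the welfare economics of medical care. *American Economic Review* 53, 941–973.

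Ax, J., 1971. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Bronstein, M., Corless, R.M., Davenport, J.H., Jeffrey, D.J., 2008. Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. *Integral Transforms and Special Functions* 19, 709–712.

Ekhad, S.B., Zeilberger, D., 2019. Answers to some questions about explicit Sinkhorn limits posed by Mel Nathanson. arXiv:1902.10783.

Esterov, A., 2019. Galois theory for general systems of polynomial equations. *Compositio Mathematica* 155, 229–245.

Fried, M.D., Jarden, M., 2008. *Field Arithmetic*, 3rd ed. Springer.

Gutekunst, F., Herdegen, M., Hobson, D., 2026. Optimal investment and consumption in a stochastic factor model. arXiv:2509.09452, version of October 2026.

Harris, J., 1979. Galois groups of enumerative problems. *Duke Mathematical Journal* 46, 685–724.

Khovanskii, A., 2014. *Topological Galois Theory*. Springer.

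Merton, R.C., 1969. Lifetime portfolio selection under uncertainty: the continuous-time case. *Review of Economics and Statistics* 51, 247–257.

Moore, K.S., Young, V.R., 2006. Optimal insurance in a continuous-time model. *Insurance: Mathematics and Economics* 39, 47–68.

Nathanson, M.B., 2019. Matrix scaling, explicit Sinkhorn limits, and arithmetic. arXiv:1902.04544.

Ritt, J.F., 1922. Prime and composite polynomials. *Transactions of the American Mathematical Society* 23, 51–66.

Rosenlicht, M., 1969. On the explicit solvability of certain transcendental equations. *Publications Mathématiques de l'IHÉS* 36, 15–22.

Rosenlicht, M., 1976. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65, 485–492.

Sotomayor, L.R., Cadenillas, A., 2009. Explicit solutions of consumption-investment problems in financial markets with regime switching. *Mathematical Finance* 19, 251–279.

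Zou, B., Cadenillas, A., 2014. Explicit solutions of optimal consumption, investment and insurance problems with regime switching. arXiv:1402.3562.
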